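# Balanced Activations: Size-Free Generalization without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalization bound that sees a network only through the product of its spectral norms holds at every width and depth, but known bounds of this kind decay like $N^{-1/n}$ in dimension $n$. We determine the activations for which this curse is real. For every Lipschitz activation, a three-point inequality decides between two cases. If it fails, as for ReLU and Softplus, uniform convergence on the sphere needs exponentially many samples in $n$. If it holds, as for Tanh, Sigmoid, GELU and SiLU, polynomially many suffice at each fixed accuracy, for a class of distributions that includes the sphere and bounded independent features. For Tanh, with or without LayerNorm, the Rademacher complexity on the sphere is $(\log n/\log N)^{7/18+o(1)}$ for $n\le N\le e^{\sqrt n}$. Accuracy $\gamma$ therefore takes $n^{\gamma^{-18/7+o(1)}}$ samples. An assumption on the data is necessary, since Tanh networks shatter $n^{\Omega(\log n)}$ unit vectors with constant margin.

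## 1 Introduction

Suppose that we observe $N$ independent copies of a feature–label pair $(X,Y)$ and fit a network

$$f=A_K\circ\sigma\circ A_{K-1}\circ\cdots\circ\sigma\circ A_0,\qquad A_k(x)=W_kx+b_k .$$

The activation $\sigma$ acts coordinatewise, is not affine, and is scaled to have Lipschitz constant exactly $1$. The Lipschitz certificate of the network is the product of spectral norms $\Lambda=\prod_k\|W_k\|$. Let $\mathcal F_\sigma$ be the class of all scalar networks with $\Lambda\le1$ and $f(0)=0$, of any width and depth. Its Rademacher complexity is

$$\mathfrak R_N=\mathbb E\sup_{f\in\mathcal F_\sigma}\frac1N\sum_{i=1}^N\xi_if(X_i),$$

where the $\xi_i$ are independent uniform signs. For any $1$-Lipschitz loss and any labels, the expected worst-case generalization gap over $\mathcal F_\sigma$ is at most $2\mathfrak R_N$.

**Size-Free Generalization.** Standard norm-based bounds need more than $\Lambda$. They involve Frobenius or group norms, which can grow with the architecture while $\Lambda$ stays fixed (Bartlett et al., 2017; Golowich et al., 2018; Daniely and Granot, 2019; arXiv:2612.08890). Vardi et al. (2022) use spectral norms alone for one sufficiently smooth hidden layer. Chu (2026) removes width and depth altogether by bounding the gap with a concave certificate evaluated at the transport distance between the true and empirical laws. That distance is of order $N^{-1/n}$, so the bound is uninformative until $N$ is exponential in $n$. Chu lists the mitigation of this curse as an open problem.

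**Role of the Activation.** Chu also asks why Tanh, Sigmoid and ReLU behave differently when scaled to the same Lipschitz constant, and where LayerNorm belongs. For ReLU the curse is unavoidable. Goujon (2026) proves that spectrally constrained ReLU networks approximate every $1$-Lipschitz map, and Murari et al. (2026) treat residual, GroupSort and spline networks. To our knowledge, no bound on $\mathfrak R_N$ that is informative at polynomial sample sizes in high dimension has been published for any activation.

**Main Contributions.**

- We prove a dichotomy for all Lipschitz activations (Theorem 1). Either $\mathcal F_\sigma$ is as complex as the class of all $1$-Lipschitz functions, or its sample complexity is $n^{\operatorname{poly}(1/\gamma)}$ under Assumption 1.
- We find the exact exponent for Tanh and Sigmoid, and show that adding LayerNorm does not change it (Theorem 2). The same exponent governs the radius that Chu's adversarial score can certify on randomly labelled data (Corollary 1).
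- We show that no distribution-free polynomial bound holds for Tanh (Theorem 3).

Section 2 fixes notation, Section 3 states the results, and the appendices contain the proofs.

## 2 Preliminaries and Notations

Vector norms are Euclidean, and $r'=r/(r-1)$. Positive constants $c,C$ may change from line to line. They depend only on $\sigma$ and on the fixed exponents $r,s,\beta,\delta$. We write $A\asymp B$ when $cB\le A\le CB$. For $u\in\mathbb R+C_c^\infty(\mathbb R)$, let $[u]_s^2=\int|\zeta|^{2s}|\hat u(\zeta)|^2d\zeta$, where $\hat u$ is the unitary Fourier transform of the compactly supported part.

**Notation 1.** Let $\Omega$ be $\{1,\dots,q\}^n$ with $q\ge2$, or the sphere $S^{n-1}$ with $n\ge3$, in which case we set $q=2$. Let $\mathbb P$ be the uniform law on $\Omega$, and $\mathbb P_N$ the empirical law of an independent sample $\omega_1,\dots,\omega_N$.

Let $V_0$ be the constants. Let $V_1$ consist of sums of functions of one coordinate in the first case, and of affine functions in the second. Let $V_k$ be spanned by products of $k$ elements of $V_1$, and let $\Pi_j$ project onto $V_j\ominus V_{j-1}$. The operators

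$$T_z=\sum_{j\ge0}e^{-jz}\Pi_j$$

form a symmetric Markov semigroup for real $z\ge0$, namely coordinate resampling or the Poisson semigroup.

Put $d=(qn)^k$, so that $\dim V_k\le d$. By symmetry, the reproducing kernel of $V_k$ is constant on the diagonal. Hence $\|v\|_\infty^2\le d\|v\|_2^2$, and so

$$\|v\|_\infty\le d\|v\|_1\qquad(v\in V_k).\tag{1}$$

**Assumption 1.** The feature is $X=\Psi(\omega)$, where $\omega\sim\mathbb P$ and $\Psi$ is a bounded measurable map into a Euclidean space of any dimension, with

$$\|\Psi\|_2\le1,\qquad\sum_j j\,\|\Pi_j\Psi\|_2^2\le1 .$$

This covers the sphere and the normalized hypercube. It also covers every $1$-Lipschitz image of the sphere with $\|\Psi\|_2\le1$, because then $\sum_jj(j+n-2)\|\Pi_j\Psi\|_2^2=\mathbb E\|\nabla\Psi\|_F^2\le n-1$.

Changing the law of $X$ changes $\mathfrak R_N$ by at most the $\mathcal W_1$ distance between the two laws. The results therefore extend to $\mathcal N(0,I/n)$ with additive error $n^{-1/2}$. By averaging over $q$ quantile cells, they also extend to arbitrary independent features in $[-n^{-1/2},n^{-1/2}]$ with error $2q^{-1/2}$.

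We use the following published results.

**Lemma 1.**

(a) (Liskevich and Perelmuter, 1995.) For $1<r<\infty$, a symmetric Markov semigroup extends to contractions of complex $L^r$ on the sector $|\arg z|\le\arccos|1-2/r|$.

(b) (Dudley, 1978.) For a finite-dimensional space $V$ of measurable functions, $\mathbb E\sup_{v\in V}|(\mathbb P_N-\mathbb P)\{v>0\}|\le C\sqrt{\dim V/N}$.

(c) (Leshno et al., 1993.) If $\sigma$ is continuous and not a polynomial, then the functions $\sigma\circ u$ with $u$ affine span all functions on any finite Euclidean set.

(d) (Ball, 1997.) Independent uniform $X,X'\in S^{n-1}$ satisfy $\operatorname{Prob}(|\langle X,X'\rangle|>\varepsilon)\le2e^{-n\varepsilon^2/2}$.

## 3 Theoretical Analysis

We start from the amount of squared distance that one neuron loses.

**Definition 1 (Balanced Activation).** The *defect* of $\sigma$ is

$$D(a,b)=(a-b)^2-(\sigma(a)-\sigma(b))^2\ge0 .$$

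We call $\sigma$ *balanced* if there is $M<\infty$ such that

$$D(a,a')\le M\big(D(a,b)+D(b,a')\big)\qquad\text{for all }a,a',b\in\mathbb R.\tag{2}$$

**Example 1.** Suppose that $1+\sigma'\ge c$ and $1-\sigma'(a)\asymp\min(1,|a-a_0|^2)$. Then $D(a,b)\asymp(h(a)-h(b))^2$ with $h'(a)=\min(1,|a-a_0|)$, so $\sigma$ is balanced. After scaling, this applies to Tanh, Sigmoid, arctan, GELU and SiLU.

ReLU is not balanced, since $D(-\eta,0)=\eta^2$, $D(0,1)=0$ and $D(-\eta,1)=2\eta+\eta^2$. Neither are Softplus and ELU, because (2) passes to the limit of $t\sigma(\cdot/t)$ as $t\downarrow0$, which is ReLU.

**Theorem 1 (Dichotomy).**

(a) If $\sigma$ is balanced, there are $C,\alpha>0$ depending only on $\sigma$ such that, under Assumption 1 and for all $N\ge2$,

$$\mathfrak R_N\le C\left(\frac{\log(qn)}{\log N}\right)^{\alpha}.$$

(b) If $\sigma$ is not balanced, then on every sample $\mathcal F_\sigma$ has the same Rademacher complexity as the class of all $1$-Lipschitz functions vanishing at $0$. For uniform data on $S^{n-1}$ with $n\ge30$, this gives $\mathfrak R_N\ge1/4$ whenever $N\le e^{n/20}$.

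*Sketch of Proof.* A Lipschitz function overfits in high dimension by placing a spike at each sample point. We measure the spikes of a neuron $u$ by $\mathbb P_N(u-Tu)^2$, where $Tu$ is a low-degree polynomial computed from the population. An activation can increase this quantity. When $\sigma$ is balanced, the increase is at most the decrease of a small population energy. The sum of the two is thus a quadratic form that no layer increases, so it only has to be evaluated at the input. The full proof is in Appendix A.3. $\square$

### 3.1 Contractive Forms

The next notion follows the description of Dirichlet forms through the contractions that operate on them (Beurling and Deny, 1959).

**Definition 2 (Contractive Form).** Let $\mathcal U$ be a linear space of real functions that contains the constants and is closed under $u\mapsto\sigma(u)$. A *form* is a positive semidefinite quadratic form $Q$ on $\mathcal U$ that vanishes on constants. It is *contractive* if $Q(\sigma(u))\le Q(u)$ for all $u\in\mathcal U$.

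We write $Q(u,v)$ for the associated bilinear form, and sum over coordinates when the arguments are vector-valued. On a finite set, $\mathcal U$ consists of all functions and $Q$ is identified with its matrix.

**Proposition 1 (Duality).**

(a) If $Q$ is contractive and the coordinates of $\Psi$ lie in $\mathcal U$, then $Q(f\circ\Psi)\le\Lambda^2Q(\Psi)$ for every network $f$.

(b) Let $\mathcal X$ be a finite Euclidean set and $y:\mathcal X\to\mathbb R$. If $Q(y)\le Q(\mathrm{id})$ for every contractive form on $\mathcal X$, then $y$ is a limit on $\mathcal X$ of networks with $\Lambda\le1$.

Part (a) follows by induction over the layers from $Q(Wu+b)\le\|W\|^2Q(u)$. Part (b) is proved in Appendix A.1.

To construct contractive forms, we use the coordinates of Minty (1962):

$$\mu(a)=a-\sigma(a),\qquad\nu(a)=a+\sigma(a).$$

Both are non-decreasing, and $D(a,b)=(\mu(a)-\mu(b))(\nu(a)-\nu(b))$. Every form satisfies $Q(u)-Q(\sigma(u))=Q(\mu(u),\nu(u))$.

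**Lemma 2** (see Appendix B.1)**.** If $\sigma$ is balanced, then $\mu$ and $\nu$ are increasing bijections of $\mathbb R$. For $b\in\mathbb R$, define

$$\psi_b(\nu(a)-\nu(b))=\mu(a)-\mu(b),\qquad\Phi_b(x)=\int_0^x\psi_b,\qquad\Phi_b^*(x)=\int_0^x\psi_b^{-1}.$$

There is $r\in(2,\infty)$ such that, uniformly in $b$, both $\Phi=\Phi_b$ and $\Phi=\Phi_b^*$ satisfy

$$c|\lambda|^{r'}\Phi(x)\le\Phi(\lambda x)\le C|\lambda|^r\Phi(x)\qquad(x\in\mathbb R,\ |\lambda|\ge1).\tag{3}$$

For Tanh, $\Phi_b(x)\asymp x^2\min(1,b^2+x^2)$, and one can take $r=4$.

The functions $\Phi_b$ and $\Phi_b^*$ are convex conjugates. Define their Young gap by

$$\mathcal G\big(\mu(b)+x,\ \nu(b)+y\big)=\Phi_b^*(x)+\Phi_b(y)-xy .\tag{4}$$

This definition does not depend on $b$, since $\mathcal G(x,y)=\int_{\psi^{-1}(x)}^y(\psi(z)-x)\,dz$ with $\psi=\mu\circ\nu^{-1}$. Taking $b=a$ in (4) gives

$$(\mu(a)-x)(\nu(a)-y)\ge-\mathcal G(x,y)\qquad\text{for all }a,x,y.\tag{5}$$

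The right side does not involve $a$. This is why spikes of any height can be controlled.

**Proposition 2 (From Population to Sample).** Let $\sigma$ be balanced, let Assumption 1 hold, and fix $\beta>\pi/(2\arccos(1-2/r))$. Let $\mathcal U$ consist of bounded measurable functions on $\Omega$ and contain the coordinates of $\Psi$. Suppose that $0<t\le1$ and that a form $Q_0$ on $\mathcal U$ satisfies

$$\mathbb E\,\mathcal G\big(T_t\mu(u),T_t\nu(u)\big)\le Q_0(u)-Q_0(\sigma(u))\qquad(u\in\mathcal U).\tag{6}$$

Then, for every integer $k\ge1$ and $d=(qn)^k$,

$$\mathfrak R_N^2\le C\Big(\|\Psi-T_t\Psi\|_2^2+Q_0(\Psi)+e^{-ckt^\beta}+d^{r+1}N^{-1/2}\Big).\tag{7}$$

### 3.2 Sharp Rate for Tanh, Sigmoid and LayerNorm

**Theorem 2 (Sharp Exponent).** Let $\sigma=\tanh$ and let $X$ be uniform on $S^{n-1}$. For every $\delta>0$ there are $c,C,n_0$ such that, for $n\ge n_0$, $n\le N\le e^{\sqrt n}$ and $L=\log N/\log n$,

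$$cL^{-7/18-\delta}\le\mathfrak R_N\le CL^{-7/18+\delta}.$$

The same bounds hold for $4\times$Sigmoid. They also hold if the normalization $x\mapsto x/\sqrt{1+\|x\|^2}$ may additionally be applied to any blocks of neurons.

LayerNorm is this normalization composed with affine maps. The theorem shows that the logarithmic decay in Theorem 1(a) reflects the true behaviour of the class. Its lower bound comes from an interpolation result that needs no randomness.

**Proposition 3 (Interpolation).** Let $\mathcal X$ consist of $N\ge2$ unit vectors whose pairwise inner products have absolute value at most $\varepsilon\in(0,1/2]$. Put $k=\lceil\log N/\log(1/\varepsilon)\rceil$. For every $\delta>0$ and $y\in\{\pm1\}^{\mathcal X}$, the function $ck^{-7/18-\delta}y$ is a limit on $\mathcal X$ of Tanh networks with $\Lambda\le1$.

*Sketch of Proof of Theorem 2.* The exponent factors as $\frac7{18}=\frac12\cdot\frac23\cdot\frac76$. A sample of size $n^L$ controls polynomials of degree about $L$. In $L^4$, these approximate $T_t$ down to $t\approx L^{-2/3}$. At that scale, (6) holds with $Q_0(\mathrm{id})\approx t^{7/6}$. Proposition 3 shows that neither step can be improved. The full proofs are in Appendices A.4 and A.5. $\square$

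### 3.3 Certified Robust Classifiers

For a Tanh network and Euclidean perturbations, the adversarial score $\mathcal A$ of Chu (2026) composes the maps $t\mapsto\|W_k\|t$ with the maps $t\mapsto2\sqrt h\tanh(t/(2\sqrt h))$, where $h$ is the layer width. It bounds the modulus of continuity of $f$. It certifies radius $\epsilon$ on a labelled sample when $\mathcal A(\epsilon)<\gamma:=\min_iy_if(X_i)$.

**Corollary 1.** In the setting of Theorem 2, give the sample independent uniform labels. With probability at least $1/2$, both of the following hold.

- Some classifier is robust on the whole sample at every radius below $1/2$.
- The supremum of the radii certified by adversarial scores of Tanh networks lies between $cL^{-7/18-\delta}$ and $CL^{-7/18+\delta}$.

*Proof.* By Lemma 1(d), with probability close to $1$ all inner products are at most $3n^{-1/4}$ in absolute value and both labels occur. The nearest-neighbour rule then gives the first claim.

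Since $\frac23\le\coth^2z-z^{-2}\le1$, induction over the layers gives $B\ge0$ with

$$\tfrac23B\le\mathcal A(t)^{-2}-(\Lambda t)^{-2}\le B\qquad(t>0).$$

From $\mathcal A(2)\ge2\gamma>0$ we get $B\le3/(8\gamma^2)$. Thus a certified radius is at most $\sqrt{8/5}\,\gamma/\Lambda$, and every radius below $\gamma/\Lambda$ is certified. Proposition 3 now gives the lower bound.

For the upper bound, $f$ changes sign in the unit ball, so $|f(0)|\le\Lambda$. Hence

$$\frac\gamma\Lambda\le\sup_{g\in\mathcal F_{\tanh}}\frac1N\sum_iy_ig(X_i)+\Big|\frac1N\sum_iy_i\Big| .$$

Apply Theorem 2 and Markov's inequality. $\square$

### 3.4 Necessity of an Assumption on the Data

**Theorem 3.** There is an absolute constant $\gamma_0>0$ with the following property. For every $n=4^m$ there is a set $\mathcal X\subset S^{n-1}$ of $n^{(\log_2n)/4}$ points such that every function $\mathcal X\to\{\pm\gamma_0\}$ is a limit on $\mathcal X$ of Tanh networks with $\Lambda\le1$.

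The points encode bilinear forms over $\mathbb F_2$. The proof is in Appendix A.6.

## 4 Conclusion

The three-point inequality (2) decides whether the product of spectral norms alone gives polynomial sample complexity under Assumption 1. For Tanh, the degree of the polynomial is $\gamma^{-18/7+o(1)}$. The constants are not explicit, so these results describe scaling and do not give numerical certificates. The distribution-free sample complexity of Tanh networks at small constant accuracy remains open, between $n^{\Omega(\log n)}$ and $e^{O(n)}$. The exact exponent for GELU and the treatment of attention layers also remain open.

## Appendix A. Proofs of Theorems and Propositions

### A.1 Proof of Proposition 1(b)

As in Goujon (2026), we move a finite configuration of points in steps. Let $\mathcal N$ be the set of locally uniform limits of vector-valued networks with $\Lambda\le1$. It is closed under composition.

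Spreading a coordinate $x$ over $h$ neurons and recombining them computes $\pm\sqrt h\,(\sigma(b+x/\sqrt h)-\sigma(b))$ with weights of norm $1$. Let $h\to\infty$ and then $|\sigma'(b)|\to1$. This passes coordinates through a layer unchanged, so $(x_1,x')\mapsto(t\sigma(x_1/t),x')$ belongs to $\mathcal N$ for every $t>0$.

For a Euclidean-valued map $g$ on $\mathcal X$, put $\rho_g(x,x')=\|g(x)-g(x')\|^2$. These kernels form a convex cone $\mathcal H$ in the space of symmetric kernels with zero diagonal. Its interior corresponds to affinely independent configurations. Call $\rho_g$ *reachable* if $g$ is the restriction of a map in $\mathcal N$. This depends only on $\rho_g$, since configurations with the same kernel are congruent. The previous paragraph gives the following rule.

> If $\rho$ is reachable, $u$ is scalar and $\rho-t^2\rho_u\in\mathcal H$, then $\rho-t^2\rho_u$ and $\rho-t^2(\rho_u-\rho_{\sigma(u)})$ are reachable.

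Let $\mathcal K$ be the convex cone generated by all $\rho_u$ and $\rho_u-\rho_{\sigma(u)}$. Linear functionals that are non-negative on $\mathcal K$ correspond exactly to contractive forms. By separation, the hypothesis gives $\rho_{\rm id}-\rho_y\in\overline{\mathcal K}$.

Fix $\eta\in(0,1)$. By Lemma 1(c), choose finitely many affine $u_i$ such that the $\sigma(u_i)$ span $\mathbb R^{\mathcal X}$. Then $\rho_*=t^2\sum_i\rho_{\sigma(u_i)}$ is interior to $\mathcal H$. For small $t$, the affine map $x\mapsto(\sqrt{1-\eta}\,x,(tu_i(x))_i)$ is non-expansive, so $\rho_0=(1-\eta)\rho_{\rm id}+\rho_*$ is reachable.

Put $\rho_1=(1-\eta)\rho_y+\rho_*/2$. Then $\rho_0-\rho_1\in\overline{\mathcal K}+\operatorname{int}\mathcal K\subset\mathcal K$, so it is a finite non-negative combination of generators. Subtract $1/J$ of this combination, one generator at a time, and repeat $J$ times. Every kernel involved stays within $O(1/J)$ of the segment $[\rho_0,\rho_1]$, which is a compact subset of $\operatorname{int}\mathcal H$. For large $J$ the rule applies at every step, so $\rho_1$ is reachable. A projection gives $\sqrt{1-\eta}\,y$. Let $\eta\to0$. $\square$

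### A.2 Proof of Proposition 2

Let $\eta=e^{-ckt^\beta}$ and $T=T_t-\eta S$ be as in Lemma 4. Thus $T1=1$, and each $Tu$ is an element of $V_k$, defined at every point of $\Omega$.

Fix $u\in\mathcal U$. By averaging over $b=u(\omega')$, we can choose $b$ such that

$$\mathcal E:=\mathbb E\,D(u,b)\le2\big(\operatorname{Var}u-\operatorname{Var}\sigma(u)\big).\tag{8}$$

Put $v=\mu(u)-\mu(b)$ and $w=\nu(u)-\nu(b)$, and drop the subscript from $\Phi_b$ and $\Phi_b^*$. Equality in Young's inequality gives $\mathbb E\Phi^*(v)+\mathbb E\Phi(w)=\mathcal E$.

**Replacing $T_t$ by $T$.** By Jensen's inequality and Lemma 4, the means of $\Phi^*(T_tv)$, $\Phi^*(Sv)$, $\Phi(T_tw)$ and $\Phi(Sw)$ are at most $C\mathcal E$. Convexity and (3) give

$$\Phi(x-\eta y)\le(1-\eta)\Phi(x)+\eta\Phi(x-y)\le\Phi(x)+C\eta\big(\Phi(x)+\Phi(y)\big),$$

and likewise for $\Phi^*$. Also $|xy|\le C(\Phi^*(x)+\Phi(y))$. Applying these bounds to the three terms of (4), we obtain

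$$\mathbb E\,\mathcal G(T\mu(u),T\nu(u))\le\mathbb E\,\mathcal G(T_t\mu(u),T_t\nu(u))+C\eta\,\mathcal E.\tag{9}$$

**Replacing $\mathbb P$ by $\mathbb P_N$.** By (1), (3) and Jensen's inequality,

$$\|\Phi(Tw)\|_\infty\le Cd^r\,\Phi(\|Tw\|_1)\le Cd^r\,\mathbb E\Phi(Tw)\le Cd^r\mathcal E .$$

The same bound holds for $\Phi^*(Tv)$, and hence for $Tv\cdot Tw$. Each proper superlevel set of these three functions is a disjoint union of at most two sets $\{g>0\}$ with $g\in V_{2k}$. Put $\Delta=\sup_{g\in V_{2k}}|(\mathbb P_N-\mathbb P)\{g>0\}|$. Integrating over levels gives

$$\big|(\mathbb P_N-\mathbb P)\,\mathcal G(T\mu(u),T\nu(u))\big|\le Cd^r\Delta\,\mathcal E.\tag{10}$$

The variable $\Delta$ does not depend on $u$, and $\mathbb E\Delta\le CdN^{-1/2}$ by Lemma 1(b).

**A contractive form.** By (5), at every point of $\Omega$,

$$(u-Tu)^2-(\sigma(u)-T\sigma(u))^2=(\mu(u)-T\mu(u))(\nu(u)-T\nu(u))\ge-\mathcal G(T\mu(u),T\nu(u)).$$

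Together with (6) and (8)–(10), this shows that, for a sufficiently large $C$ and every sample, the form

$$Q(u)=\mathbb P_N(u-Tu)^2+Q_0(u)+C(\eta+d^r\Delta)\operatorname{Var}u$$

is contractive.

Let $f\in\mathcal F_\sigma$ and $F=f\circ\Psi$. Proposition 1(a) gives $\mathbb P_N(F-TF)^2\le Q(\Psi)$. Moreover $\|TF\|_2\le3\|F\|_2\le3$. For an orthonormal basis $(e_l)$ of $V_k$, Cauchy–Schwarz gives

$$\frac1N\sum_i\xi_iF(\omega_i)\le Q(\Psi)^{1/2}+3\Big(\sum_l\Big(\frac1N\sum_i\xi_ie_l(\omega_i)\Big)^2\Big)^{1/2}.$$

Therefore $\mathfrak R_N\le(\mathbb EQ(\Psi))^{1/2}+3\sqrt{d/N}$. Since $\|\Psi-T\Psi\|_2\le\|\Psi-T_t\Psi\|_2+2\eta$, (7) follows. $\square$

### A.3 Proof of Theorem 1

**Part (a).** Take $Q_0(u)=\|u\|_2^2-\|T_tu\|_2^2$ on all bounded measurable functions. With $v,w$ as in A.2, Jensen's inequality gives

$$\mathbb E\,\mathcal G(T_t\mu(u),T_t\nu(u))\le\mathbb E[vw]-\mathbb E[T_tv\cdot T_tw]=Q_0(u)-Q_0(\sigma(u)).$$

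So (6) holds. Assumption 1 gives $Q_0(\Psi)\le2t$ and $\|\Psi-T_t\Psi\|_2^2\le t$. With $c$ as in (7), choose

$$k=\Big\lfloor\frac{\log N}{4(r+1)\log(qn)}\Big\rfloor,\qquad t=\Big(\frac{2\log k}{ck}\Big)^{1/\beta}.\tag{11}$$

Since $\mathfrak R_N\le1$, we may assume that $k$ is large. The last two terms of (7) then sum to at most $k^{-2}+N^{-1/4}\le Ck^{-2}$. Thus $\mathfrak R_N^2\le Ct$, and any $\alpha<1/(2\beta)$ works.

**Part (b).** Write a contractive form on a finite set as $Q(u)=\sum_{\{x,x'\}}w_{xx'}(u(x)-u(x'))^2$. Let $u$ equal $a$ at $x$, $a'$ at $x'$, and $b$ elsewhere. Contractivity gives

$$0\le w_{xx'}D(a,a')+\|w\|_1\big(D(a,b)+D(b,a')\big).$$

As (2) fails for every $M$, we get $w_{xx'}\ge0$. Hence $Q(y)\le Q(\mathrm{id})$ for every $1$-Lipschitz $y$. Proposition 1(b), applied to the sample together with the origin, proves the first claim.

If $N\le e^{n/20}$, then by Lemma 1(d) all distances between sample points are at least $1$ with probability at least $1-e^{-n/40}\ge1/2$. On this event, the assignment $y(0)=0$, $y(X_i)=\xi_i/2$ is $1$-Lipschitz. The supremum defining $\mathfrak R_N$ is always non-negative, so $\mathfrak R_N\ge1/4$. $\square$

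### A.4 Proof of Proposition 3

Fix $s\in(7/6,3/2)$. Let $Q$ be a nonzero contractive form on $\mathcal X$, and put $\tau=\operatorname{tr}Q$. By Lemma 5(c) and Proposition 1(b), it suffices to prove

$$\tau\le Ck^{2s/3}Q(\mathrm{id}).\tag{12}$$

Consider the entire function

$$H(z)=\sum_{x,x'}Q_{xx'}e^{-z(1-\langle x,x'\rangle)}=e^{-z}\sum_{j\ge1}Q(x^{\otimes j})\frac{z^j}{j!}.$$

It is bounded and non-negative on $[0,\infty)$. Let $g$ be a standard Gaussian vector.

**Step 1: $\operatorname{Re}H\ge0$ on $|\arg z|\le\pi/6$.** We test with complex exponentials, as is classical for the Hermite semigroup (Weissler, 1979). For real $\lambda,\kappa$, put $a=\lambda+i\kappa$ and $b=3\lambda-i\kappa$. Apply Lemma 5(a) to $u(x)=e^{a\langle g,x\rangle}\in\mathbb C=\mathbb R^2$. Since

$$\mathbb E\,u(x)\overline{u(x')}\,|u(x')|^2=e^{8\lambda^2}e^{-ab(1-\langle x,x'\rangle)},$$

we get $\operatorname{Re}H(ab)\ge0$. The numbers $ab=3\lambda^2+\kappa^2+2i\lambda\kappa$ fill the sector.

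**Step 2: $H(z)\ge\tau/3$ for real $z\ge Ck^{2/3}$.** Put

$$h_j=Q(x^{\otimes j})-\tau=\sum_{x\ne x'}Q_{xx'}\langle x,x'\rangle^j .$$

Lemma 5(c) gives $|h_j|\le C\tau$. Positive semidefiniteness gives $\sum|Q_{xx'}|\le N\tau$, so also $|h_j|\le\tau\varepsilon^{j-k}$. Hence $|h_j|\le C\tau2^{k-j}$ for all $j\ge0$. On the sector,

$$|H(z)-\tau|=\Big|e^{-z}\sum_{j\ge0}h_j\frac{z^j}{j!}\Big|\le C\tau2^ke^{-\operatorname{Re}z+|z|/2}\le C\tau2^ke^{-|z|/3}.$$

This is at most $\tau e^{-k}$ for $|z|\ge R:=C_1k$, where $C_1$ is a sufficiently large constant.

By Step 1, $F=(H-\tau)/(H+\tau)$ satisfies $|F|\le1$ on the sector and $|F|\le e^{-k}$ where $|z|\ge R$. Lemma 3 with $\beta=3$ gives $|F(z)|\le1/e$ for all real $z\ge Rk^{-1/3}$. The claim follows.

**Step 3: growth on the real axis.** By Lemma 7, choose $v\in C_c^\infty(\mathbb R)$ with $[\tanh v]_s>[v]_s$, and put $m=|\hat v|^2-|\widehat{\tanh v}|^2$. Apply contractivity to $u(x)=v(\lambda\langle g,x\rangle-b)$, integrate over $b\in\mathbb R$, and average over $g$. Plancherel's identity gives

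$$\int_0^\infty m(\zeta)H(\lambda^2\zeta^2)\,d\zeta\ge0 .$$

Integrating against $\lambda^{-1-2s}d\lambda$ over $[1,\infty)$ gives

$$\int_0^\infty H(\rho^2)\rho^{-1-2s}m_*(\rho)\,d\rho\ge0,\qquad m_*(\rho)=\int_0^\rho m(\zeta)\zeta^{2s}d\zeta .$$

Here $|m_*(\rho)|\le C\rho^{1+2s}$, and $m_*\le-c$ beyond some constant $\rho_0$. Lemma 5(b) gives $Q(x^{\otimes j})\le C^jQ(\mathrm{id})$. Therefore

$$\int_{\rho_0}^\infty H(\rho^2)\rho^{-1-2s}d\rho\le C\max_{[0,\rho_0^2]}H\le CQ(\mathrm{id}).$$

By Step 2, the left side is at least $c\tau k^{-2s/3}$. This proves (12). $\square$

### A.5 Proof of Theorem 2

We may assume that $\delta$ is small.

**Upper Bound.** Fix $1<s<7/6$ and $\beta>3/2$, and put $p=2s$. Let $(x,x')$ be a uniformly random orthonormal pair, and let $\Gamma(a)=x\cos a+x'\sin a$. Fix $v\in C_c^\infty(\mathbb R)$ with $v(a)=a$ on $[0,1]$. On smooth functions on the sphere, define

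$$Q_s(u)=\mathbb E\,[u\circ\Gamma\circ v]_s^2 .$$

Then $Q_s(\mathrm{id})=[\cos v]_s^2+[\sin v]_s^2\le C$. Lemma 6 and the stationarity of $\Gamma$ give

$$\mathbb E\,|(\Theta\circ u\circ\Gamma)'(0)|^p\le C\big(Q_s(u)-Q_s(\tanh u)\big).\tag{13}$$

Let $Z,Z'$ be conditionally independent steps of $T_t$ from a common uniform point, and let $\vartheta$ be their angle. Expanding in harmonics of degree at most two gives

$$\mathbb E(1-\cos\vartheta)^2=(1-e^{-2t})^2+\frac{1-e^{-4t}}n\le8t^2\qquad(t\ge1/n).$$

Hence $\mathbb E\vartheta^p\le Ct^s$. By rotation invariance, $(Z,Z')$ has the law of $(\Gamma(0),\Gamma(\vartheta))$ with $\Gamma$ independent of $\vartheta$. Lemma 8, Hölder's inequality along the arc, and (13) yield

$$\mathbb E\,\mathcal G(T_t\mu(u),T_t\nu(u))\le C\,\mathbb E|\Theta(u(Z))-\Theta(u(Z'))|^p\le Ct^s\big(Q_s(u)-Q_s(\tanh u)\big).$$

Thus (6) holds with $Q_0=Ct^sQ_s$.

Apply Proposition 2 with $r=4$, $\Psi=\mathrm{id}$ and the choices (11). We may assume that $L$ is large, so that $k\asymp L$ and $t\ge1/k\ge1/n$. Since $\|\Psi-T_t\Psi\|_2\le t$, we get

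$$\mathfrak R_N\le Ct^{s/2}\le C\Big(\frac{\log L}{L}\Big)^{s/(2\beta)}.$$

Take $s$ close to $7/6$ and $\beta$ close to $3/2$.

**Lower Bound.** By Lemma 1(d), with probability at least $1/2$ Proposition 3 applies to the sample with $\varepsilon=3n^{-1/4}$, and hence with $k\le CL$. The interpolating networks can be taken to satisfy $|f(0)|\le2$. Subtracting $f(0)$ gives

$$\mathfrak R_N\ge cL^{-7/18-\delta}-2N^{-1/2}.$$

For $n\ge n_0$, the term $2N^{-1/2}=2n^{-L/2}$ is absorbed by the first.

**Other Layers.** Since $4\operatorname{Sigmoid}(a)=2+2\tanh(a/2)$, the two activations define the same class.

For the normalization, let $Q$ be a Tanh-contractive form on a finite set. The path $u_t=u/\sqrt{1+t\|u\|^2}$ solves $\dot u_t=-\frac12\|u_t\|^2u_t$, so $Q(u_1)\le Q(u)$ by Lemma 5(a). Thus a network with normalizations and $\Lambda\le1$ still satisfies $Q(f)\le Q(\mathrm{id})$. By Proposition 1(b), it is a limit of Tanh networks with $\Lambda\le1$ on every finite set. Hence $\mathfrak R_N$ is unchanged. $\square$

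### A.6 Proof of Theorem 3

The summation of small errors along a zig-zag path below is modelled on Lafforgue (2008).

For $A\in\mathbb F_2^{m\times m}$ and $a,b\in\mathbb F_2^m$, put $\chi_{a,b}(A)=(-1)^{a^\top Ab}$. Let $\mathcal X$ consist of the $2^{m^2}$ unit vectors $2^{-m}(\chi_{a,b}(A))_{a,b}$. As in A.4, it suffices to show $\operatorname{tr}Q\le CQ(\mathrm{id})$ for every contractive $Q$. Averaging over translations of $A$ preserves contractivity and both sides, so assume that $Q$ is translation invariant.

For subspaces $U,W\subset\mathbb F_2^m$, let $G$ be the group of bilinear forms on $U\times W$. Composition with the restriction map turns $Q$ into a contractive form $Q_{U,W}$ on $G$, with a matrix of the form $\kappa(B-B')$. Let $\tau_{i,j}$ be the mean of $\operatorname{tr}Q_{U,W}$ over uniform subspaces of dimensions $i$ and $j$. Then $\tau_{m,m}=\operatorname{tr}Q$.

Suppose that $\dim U=i+1$ and $\dim W=j\le i+1$. The characters of $G$ are $\pm1$-valued eigenvectors of $Q_{U,W}$. By Lemma 5(c), its operator norm is therefore at most $C\kappa(0)$.

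For $B\ne0$, let $w(B)$ be the probability that $B$ vanishes on $U'\times W$, where $U'$ is a uniform hyperplane of $U$. Put $w(0)=0$. Then $w$ equals $1/(2^{i+1}-1)$ on the $(2^{i+1}-1)(2^j-1)$ forms of rank one, and vanishes elsewhere. Hence $\|w\|\le1$ and $\|w^3\|\le4^{-i}$. Lemma 5(a), applied to $u=\mathbf 1_{\{0\}}+\lambda w$ with $\lambda=2^{i/2}$, gives

$$0\le\kappa(0)+\lambda\langle\kappa,w\rangle+\lambda^3Q_{U,W}(u,w^3)\le\lambda\langle\kappa,w\rangle+C\kappa(0).$$

The mean of $\operatorname{tr}Q_{U',W}$ over $U'$ is $|G|(\kappa(0)+\langle\kappa,w\rangle)$, while $\operatorname{tr}Q_{U,W}=|G|\kappa(0)$. Therefore

$$\tau_{i,j}\ge(1-C2^{-i/2})\,\tau_{i+1,j}.$$

The same argument applies to the second index. For large $i$, it follows that $\tau_{i,i}\ge(1-C2^{-i/2})^2\tau_{i+1,i+1}$. The errors are summable, so $\tau_{m,m}\le2\tau_{l,l}$ with $l=\min(m,m_0)$ and an absolute constant $m_0$.

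Finally, $\operatorname{tr}Q_{U,W}$ is the average of $Q(\chi)$ over the characters of $G$. When both dimensions equal $l$, each character is a product of at most $l^2$ functions $\chi_{a,b}$ with nonzero $a\in U$ and $b\in W$. Lemma 5(b) bounds the trace by $C\sum_{a\in U,b\in W}Q(\chi_{a,b})$. Averaging over $U$ and $W$ gives $\tau_{l,l}\le CQ(\mathrm{id})$. $\square$

## Appendix B. Technical Lemmas and Proofs

### B.1 Proof of Lemma 2

The argument shows that $\mu\circ\nu^{-1}$ is quasisymmetric in the sense of Beurling and Ahlfors (1956).

Write $\mu_I,\nu_I$ for the increments over an interval $I$. For adjacent intervals $I,J$, (2) gives $\mu_I\nu_J\le M(\mu_I\nu_I+\mu_J\nu_J)$. Hence

$$\nu_J>0\ \text{ and }\ \nu_I\le\frac{\nu_J}{2M}\quad\Longrightarrow\quad\mu_I\le2M\mu_J .\tag{14}$$

The same holds with $\mu$ and $\nu$ exchanged.

If $\mu$ were constant on an interval, repeated use of (14) would make it constant everywhere, and $\sigma$ would be affine. If $\nu$ were bounded above, then (14) with $J=[0,b]$ and $b$ large would bound $\mu$ above, contradicting $\mu+\nu=2\,\mathrm{id}$. By symmetry, both maps are increasing bijections.

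By (14), extending an interval on one side by a fraction $1/(2M)$ of its length multiplies the increment of $\psi_b$ by at most $1+2M$. Iterating gives

$$|\psi_b(\lambda x)|\le C|\lambda|^{r-1}|\psi_b(x)|\qquad(|\lambda|\ge1)$$

for some $r>2$, and likewise for $\psi_b^{-1}$. The upper bound for either function gives a lower bound with exponent $1/(r-1)$ for the other. Integration gives (3).

For Tanh, $1\le\nu'\le2$ and $\mu'=\tanh^2$. Thus $|\psi_b(x)|\asymp|x|\min(1,b^2+x^2)$, which proves the last claim. $\square$

### B.2 Low-Degree Approximation of the Semigroup

**Lemma 3.** Let $\beta\ge1$ and $\Sigma=\{|z|\le R,\ |\arg z|\le\pi/(2\beta)\}$. Let $F$ be holomorphic near $\Sigma$, with $|F|\le1$ on $\Sigma$ and $|F|\le e^{-k}$ on its arc. Then $|F(t)|\le e^{-k(t/R)^\beta}$ for $0\le t\le R$.

*Proof.* The function $F(z)e^{k(z/R)^\beta}$ has modulus at most $1$ on $\partial\Sigma$. Apply the maximum principle. $\square$

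The next lemma adapts the heat-smoothing argument of Mendel and Naor (2014) and Eskenazis and Ivanisvili (2020).

**Lemma 4.** Let $r$ and $\beta$ be as in Proposition 2. There is $c>0$ such that, for $k\ge1$, $0<t\le1$ and $\eta=e^{-ckt^\beta}$, some linear operator $S$ has the following properties:

- $S1=0$ and $\|S\|_{2\to2}\le2$;
- $T_t-\eta S$ has range in $V_k$;
- $\mathbb E\Phi(Sv)\le C\,\mathbb E\Phi(v)$ for every bounded $v$ and every $\Phi$ in Lemma 2.

*Proof.* Put $\theta=\pi/(2\beta)$, $A=\pi/\tan\theta$ and $R=(A+1)/\cos\theta$. The sector $\Sigma$ of Lemma 3 contains $A+i[-\pi,\pi]$.

Let $F(z)=\sum_{j>k}a_je^{-jz}$ be a finite sum with $|F|\le1$ on $\Sigma$. The Schwarz lemma in the variable $e^{-z}$ gives $|F|\le e^{-k}$ on $\operatorname{Re}z\ge A+1$, which contains the arc. By Lemma 3, $|F(t)|\le\eta$ with $c=R^{-\beta}$.

The Hahn–Banach and Riesz theorems now give a complex measure $m$ on $\Sigma$, of total variation at most $1$, with $\eta\int e^{-jz}dm(z)=e^{-jt}$ for all $j>k$. Set

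$$Sv=\operatorname{Re}\int T_z(v-\mathbb Ev)\,dm(z).$$

This gives the first two properties.

Define $r_1>r$ by $\cos\theta=1-2/r_1$. By Lemma 1(a), $S$ has norm at most $2$ on $L^{r_1}$ and on $L^{r_1'}$. Splitting $v$ at height $\lambda$, as in Marcinkiewicz interpolation, gives

$$\mathbb P(|Sv|>4\lambda)\le\mathbb E\min\big(|v/\lambda|^{r_1},|v/\lambda|^{r_1'}\big).$$

Multiply by $\Phi(\lambda)$ and sum over $\lambda\in2^{\mathbb Z}$. By (3), the left side is at least $c\,\mathbb E\Phi(Sv)$. Since $r_1'<r'<r<r_1$, the right side is at most $C\,\mathbb E\Phi(v)$. $\square$

### B.3 Tanh-Contractive Forms on Finite Sets

**Lemma 5.** Let $Q$ be a Tanh-contractive form on a finite set.

(a) $Q(u,\|u\|^2u)\ge0$ for every vector-valued $u$.

(b) $Q(u\otimes v)\le C(Q(u)+Q(v))$ if $u$ and $v$ take values in unit spheres.

(c) $Q(u)\le C\operatorname{tr}Q$ if $u$ takes values in a unit sphere.

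*Proof.* Let $g$ be a standard Gaussian vector.

(a) For scalar $u$, expand $Q(\tanh\eta u)\le Q(\eta u)$ as $\eta\to0$ to get $Q(u,u^3)\ge0$. In general, apply this to $\langle g,u\rangle$ and use $\mathbb E\langle g,a\rangle\langle g,b\rangle^3=3\langle a,b\rangle\|b\|^2$.

(b) If a bounded function $h$ has normalized Hermite coefficients $a_j$ and $w$ is unit-valued, then

$$\mathbb E\,Q(h(\langle g,w\rangle))=\sum_ja_j^2\,Q(w^{\otimes j}).\tag{15}$$

Choose $h=\tanh(b+\cdot)$ with $a_2\ne0$. This is possible because the Gaussian smoothing of Tanh is not affine. Contractivity gives $a_2^2Q(w\otimes w)\le Q(w)$. Take $w=(u\oplus v)/\sqrt2$.

(c) For a subset $A$, let $w=1+\xi\mathbf 1_A$, with independent signs $\xi$ at the points. Then $\mathbb EQ(w)\le\operatorname{tr}Q$, and $\mathbb E\tanh w=\tanh1+a\mathbf 1_A$ with $a=\frac12\tanh2-\tanh1\ne0$. Convexity and contractivity give $a^2Q(\mathbf 1_A)\le\operatorname{tr}Q$. This proves (c) for $\pm1$-valued functions. The general case follows from (15) with $h=\operatorname{sgn}$, for which $a_1^2=2/\pi$. $\square$

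### B.4 A Fractional Inequality for Tanh

The absolute value can increase $[u]_s$ for $s>1$ (Musina and Nazarov, 2017). We need a quantitative decrease for Tanh. In this subsection and the next, $\sigma=\tanh$, $p=2s$, and

$$\Theta(a)=\int_0^a\big(|b|^{2-p}\min(1,b^2)\big)^{1/p}db .$$

**Lemma 6.** If $1<s<7/6$ and $u\in\mathbb R+C_c^\infty(\mathbb R)$, then

$$[u]_s^2-[\sigma(u)]_s^2\ge c\int|(\Theta\circ u)'|^p .$$

*Proof.* Put $E=\int(1-\sigma'(u)^2)u'^2$ and $\phi(h)=\int D(u(x),u(x+h))\,dx$. The integral $\int_0^\infty(h^2\zeta^2-4\sin^2(h\zeta/2))h^{-1-p}dh$ is a positive multiple of $|\zeta|^p$. By Plancherel's identity, $[\sigma(u)]_s^2-[u]_s^2$ is therefore a positive multiple of $\lim_{\eta\downarrow0}I_\eta$, where

$$I_\eta=\int_\eta^\infty(\phi(h)-h^2E)\,h^{-1-p}dh .$$

**Level crossings.** Put $w=u^3$, $g(t)=|t|^{-2/3}$, and

$$K(t,z)=\tfrac29\,g(t)g(z)\big(1-\sigma'(t^{1/3})\sigma'(z^{1/3})\big).$$

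Then $D(a,b)=\iint_{a^3<t<z<b^3}K$ for $a<b$. Define the convex non-decreasing function

$$B_\eta(v)=\int_\eta^\infty(hv-1)_+\,h^{-1-p}dh .$$

For $t<z$, a *crossing* is a bounded component $I$ of $\{t<w<z\}$ at whose endpoints $w$ takes both values $t$ and $z$. If $t$ and $z$ lie strictly between $w(x)$ and $w(x+h)$, then $[x,x+h]$ contains a crossing. With respect to $h^{-1-p}dx\,dh$ on $h>\eta$, the pairs $(x,h)$ with $I\subset[x,x+h]$ have measure

$$|I|\,B_\eta(1/|I|)\le\int_IB_\eta\Big(\frac{|w'|}{z-t}\Big),$$

by Jensen's inequality and $\int_I|w'|\ge z-t$.

Sum over crossings and integrate against $K$. For the term containing $E$, use $\int_0^\infty\ell\,B_\eta(v/\ell)\,d\ell=\frac12v^2\int_\eta^\infty h^{1-p}dh$ and $\frac12K(w,w)w'^2=(1-\sigma'(u)^2)u'^2$. Points with $u=0$ contribute nothing, and we obtain

$$I_\eta\le\int_{\{u\ne0\}}\iint_{t<w(x)<z}\big(K(t,z)-K(w,w)\big)\,B_\eta\Big(\frac{|w'|}{z-t}\Big)\,dt\,dz\,dx .\tag{16}$$

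**A tangent plane.** The function $P(y)=\sigma'(\sqrt y)$ is decreasing and log-convex, because $(\log P)'=-\tanh(\sqrt y)/\sqrt y$. Hence $1-P(y)P(y')$ is concave and increasing on the quadrant, and vanishes at the origin. Its tangent plane at $(u^2,u^2)$ is $A_0+A_1(y+y')$, where

$$A_0,A_1\ge0,\qquad A_0+2A_1u^2=1-\sigma'(u)^2\asymp\min(1,u^2).$$

Thus $K(t,z)\le\frac29\big(A_0g(t)g(z)+A_1(g(t)+g(z))\big)$, with equality at $t=z=w$. For $y\ne0$, homogeneity gives constants $J_0,J_1$ such that

$$W_0(y):=\iint_{t<y<z}\frac{g(t)g(z)-g(y)^2}{(z-t)^p}\,dt\,dz=J_0|y|^{2/3-p},$$

$$W_1(y):=\iint_{t<y<z}\frac{g(t)+g(z)-2g(y)}{(z-t)^p}\,dt\,dz=J_1|y|^{4/3-p}.$$

Both integrals converge absolutely, since $2<p<3$.

Insert the tangent bound in (16). As $\eta\downarrow0$, we have $B_\eta(v)\uparrow v^p/(p(p-1))$. The inner integral of absolute values is at most $C|u'|^p|u|^{2-p}\min(1,u^2)$, which is integrable in $x$. Dominated convergence gives

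$$\lim_{\eta\downarrow0}I_\eta\le\frac{2\cdot3^p}{9p(p-1)}\int|u'|^p|u|^{2-p}\big(A_0J_0+A_1u^2J_1\big)\,dx .$$

It remains to show that $J_0$ and $J_1$ are negative.

**The signs.** Integrate out one variable in $W_1(1)$, and substitute $t\mapsto1/t$ on $|t|>1$. This gives

$$(p-1)J_1=\int_{\mathbb R}\frac{g(t)-1}{|t-1|^{p-1}}\,dt=\int_{-1}^1\frac{(|t|^{-2/3}-1)(1-|t|^{p-7/3})}{(1-t)^{p-1}}\,dt<0,$$

because $p<7/3$. Next, write $z=t+h$ and differentiate in $y>0$ to get

$$W_1'(y)=\int_0^\infty\frac{g(y+h)-g(y-h)-2hg'(y)}{h^p}\,dh,\qquad W_0'(y)=g(y)W_1'(y).$$

The integral of the absolute value of this integrand is locally bounded in $y$, which justifies the differentiation. Therefore $(p-\frac23)J_0=(p-\frac43)J_1<0$. $\square$

**Lemma 7.** If $7/6<s<3/2$, then $[\tanh v]_s>[v]_s$ for some $v\in C_c^\infty(\mathbb R)$.

*Proof.* Let $\langle\cdot,\cdot\rangle_s$ be the inner product associated with $[\cdot]_s$. Since

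$$[\tanh\eta v]_s^2=[\eta v]_s^2-\tfrac23\eta^4\langle v,v^3\rangle_s+O(\eta^6),$$

it suffices to make $\langle v,v^3\rangle_s$ negative. This quantity is a positive multiple of

$$I=\iint\frac{(v'(x)-v'(y))\big((v^3)'(x)-(v^3)'(y)\big)}{|x-y|^{p-1}}\,dx\,dy .$$

Take $a=(p-1)/4\in(1/3,1/2)$, a nonzero $\chi\in C_c^\infty(\mathbb R)$, and $v(x)=\operatorname{sgn}(x)|x|^a\chi(R^{-1}\log|x|)$. Use symmetry to restrict to $|y|<x$, and substitute $y=tx$ and $x=e^{Rz}$. As $R\to\infty$,

$$\frac I{4R}\longrightarrow3a^2\int\chi^4\cdot\int_{-1}^1\frac{(1-|t|^{a-1})(1-|t|^{3a-1})}{(1-t)^{p-1}}\,dt<0 .$$

Dominated convergence applies because, for $R\ge1$, the $z$-integral of the rescaled numerator is $O((1-t)^2)$ for $t>1/2$ and $O(|t|^{a-1})$ otherwise. $\square$

### B.5 The Young Gap of Tanh

**Lemma 8.** Let $1<s<7/6$, and let $U,U'$ be independent copies of a bounded real random variable. Then

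$$\mathcal G(\mathbb E\mu(U),\mathbb E\nu(U))\le C\,\mathbb E|\Theta(U)-\Theta(U')|^p .$$

*Proof.* Put $\rho(a,b)=(a-b)^2/(1+|a|+|b|)$. With $t=|a-b|$ and $A=\max(|a|,|b|)\ge t/2$,

$$|\Theta(a)-\Theta(b)|^p\ge ct^pA^{2-p}\min(1,A^2)\ge\frac{ct^4}{\max(1,A^2)}\ge c\rho(a,b)^2 .$$

Also, $\rho(a,b)$ is within a factor $2$ of $t^2/(1+|a|+t)$, which is convex in $b$. From now on let $b=\mathbb EU$. Jensen's inequality gives

$$\bar\rho^{\,2}:=\mathbb E\rho(U,b)^2\le C\,\mathbb E|\Theta(U)-\Theta(U')|^p .$$

It therefore suffices to bound the gap by $C\bar\rho^{\,2}$.

Using $|\sigma''(x)|\le C\min(|x|,1/|x|)$, we have

$$|\sigma(a)-\sigma(b)-\sigma'(b)(a-b)|\le C\rho(a,b)\min(1,|b|+t).$$

This follows from Taylor's formula when $|b|+t\le2$ or $t\le|b|/2$. In the remaining case the left side is at most $2t$, and $\rho(a,b)\ge ct$.

Put $\bar b=\min(1,|b|)$, so that $\min(1,|b|+t)\le\bar b+2\sqrt{\rho(a,b)}$. Taking expectations shows that $e=\mathbb E\sigma(U)-\sigma(b)$ satisfies

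$$|e|\le C\bar\rho,\qquad|e|\le C\big(\bar b\,\bar\rho+\bar\rho^{\,3/2}\big).\tag{17}$$

By (4) and Lemma 2, the gap equals

$$\Phi_b^*(-e)+\Phi_b(e)+e^2\le Ce^2+\sup_{x\ge0}\big(|e|x-cx^2\min(1,b^2+x^2)\big).$$

The supremum over $x\ge1$ is at most $Ce^2\le C\bar\rho^{\,2}$. For $x\le1$, (17) bounds the expression inside the supremum by

$$\big(C\bar\rho\,\bar bx-c\bar b^2x^2\big)+\big(C\bar\rho^{\,3/2}x-cx^4\big)\le C\bar\rho^{\,2}.\qquad\square$$
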